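\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}

\begin{document}

\title[A short proof of symmetrization resistance]{A short proof of symmetrization resistance for exponential and geometric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent random variables whose sum is symmetric about zero. Jiange Li proved that if $X$ is exponential, or if $X$ is geometric and $Y$ is integer-valued, then the variance of $Y$ and its R\'enyi and Tsallis entropies of all positive orders are no smaller than those of $X$, with equality only when $Y$ has the law of $-X$.

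We give a short, self-contained proof. In the exponential case with rate $\lambda$, the density of $Y$ is at most $\lambda$ times its distribution function, and each comparison follows from this pointwise bound. The geometric case reduces to the exponential one by adding a fractional part to $X$ and subtracting an independent copy of it from $Y$. This reduction extends the geometric variance inequality to all real-valued symmetrizers, and the geometric entropy inequalities to all discrete ones. Li's concentration bounds follow in the same way.
\end{abstract}

\maketitle

\section{Introduction}

Any random variable becomes symmetric when an independent copy is subtracted from it. For some distributions, no less random perturbation can do the same job. To make this precise, say that $Y$ is an \textit{independent symmetrizer} of $X$ if the two are independent and $X+Y\eqd-(X+Y)$. Then $X$ is \textit{symmetrization resistant}, for a given measure of randomness, if $Y\eqd -X$ minimizes that measure among all independent symmetrizers.

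The notion is due to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV99}, who showed that asymmetric Bernoulli variables are resistant for the variance. Pal \cite{Pal08} found a second proof by stochastic calculus. Madiman and Pollard \cite{MP26} proved the analogue for Shannon entropy. They also conjectured that the exponential distribution is resistant for both variance and entropy, and obtained $\Var(Y)\ge0.47\,\Var(X)$ in that case. Li \cite{Li26} proved their conjecture, together with its R\'enyi, Tsallis and geometric versions.

The purpose of this paper is to give a simpler proof of Li's theorem \cite[Theorem 1.1]{Li26}. Our statement is slightly more general than the original, which assumes in part (2) that $Y$ is integer-valued. Throughout, $\Exp(\lambda)$ has density $\lambda e^{-\lambda x}$ on $[0,\infty)$, where $\lambda>0$, and $\Geom(p)$ puts mass $pq^k$ at $k=0,1,2,\dots$, where $0<p<1$ and $q=1-p$. We set $\Var(Y)=\infty$ if $\E Y^2=\infty$.

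\begin{thm}[Variance and entropy comparisons]\label{thm:main}
Suppose that $Y$ is an independent symmetrizer of $X$, and let $0<\alpha<\infty$.
\begin{enumerate}
\item For $X\sim\Exp(\lambda)$, the variable $Y$ has a density, and
$$
h_\alpha(Y)\ge h_\alpha(X),\quad T_\alpha(Y)\ge T_\alpha(X),\quad \Var(Y)\ge\Var(X).
$$
\item For $X\sim\Geom(p)$, we have $\Var(Y)\ge\Var(X)$. If $Y$ is discrete, then also
$$
H_\alpha(Y)\ge H_\alpha(X),\quad T_\alpha(Y)\ge T_\alpha(X).
$$
\end{enumerate}
Each of these inequalities is an equality exactly when $Y\eqd-X$.
\end{thm}

The R\'enyi entropies $h_\alpha,H_\alpha$ and the Tsallis entropy $T_\alpha$ are defined below. Li's proof works with $Z=X+Y$. In the exponential case it derives the inversion formula $f_Y=f_Z+\lambda^{-1}f_Z'$, bounds the hazard rate of $|Z|$, and uses $|Z|$ as an intermediate between $Y$ and $X$. The geometric case has its own argument, with a difference formula, another intermediate distribution and telescoping estimates.

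We replace this by two observations. The first is that a symmetrizer of $\Exp(\lambda)$ itself satisfies
$$
f_Y\le\lambda F_Y,
$$
where $F_Y$ is its distribution function. Since $F_Y(Y)$ is uniform, this compares $Y$ with $X$ directly, for all $\alpha$ at once. The second is that if $Y$ symmetrizes $X$, then $Y-V'$ symmetrizes $X+V$ whenever $V,V'$ are i.i.d.\ and independent of $(X,Y)$. For geometric $X$ we can choose $V$ so that $X+V$ is exponential, and part (2) becomes a corollary of part (1).

Several ingredients come from earlier work. We start from an integrated form of Li's inversion formula, and we get absolute continuity as Li does, from the fact that the laws of $Y$ and $-Y$ average to that of $Z$. The bound $f_Y\le\lambda F_Y$ means that $Y$ dominates $-X$ in the dispersive order \cite{BL79,Sha82}. The passage from that order to variance and entropy inequalities is classical (see also \cite{Oja81}), and we include the few lines it takes. Independence of the integer and fractional parts of an exponential variable was used to study geometric variables in \cite{ST89}, and adding noise on a unit interval is a standard way to pass from discrete to differential entropy. Finally, our second observation extends the remark in \cite{KMSVV99} that a nondegenerate symmetric summand rules out resistance; see \cite[Lemma 2.13]{MP26}. The proofs below do not rely on any result of these papers.

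The same two observations give Li's concentration bounds \cite[Theorem 1.2]{Li26}, again without an integrality assumption.

\begin{thm}[Concentration bounds]\label{thm:conc}
Suppose that $Y$ is an independent symmetrizer of $X$.
\begin{enumerate}
\item For $X\sim\Exp(\lambda)$ and a Borel set $A\subset\R$ of Lebesgue measure $|A|<\infty$, we have $\P(Y\in A)\le1-e^{-\lambda|A|}$.
\item For $X\sim\Geom(p)$ and a set $A\subset\R$ of $m<\infty$ points, we have $\P(Y\in A)\le1-q^m$.
\end{enumerate}
\end{thm}

\section{Exponential symmetrization}

For a bounded, almost surely positive random variable $\xi$ and $\alpha>0$, put
$$
M_\alpha(\xi)=\frac{1}{1-\alpha}\log\E\,\xi^{\alpha-1}\quad(\alpha\ne1),
\qquad M_1(\xi)=-\E\log\xi .
$$
This quantity lies in $(-\infty,\infty]$. Two properties are immediate from the formulas.
\begin{enumerate}
\item[(a)] If $\xi\le\eta$ almost surely, then $M_\alpha(\xi)\ge M_\alpha(\eta)$. If moreover the two sides are equal and finite, then $\xi=\eta$ almost surely.
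\item[(b)] If $\xi$ and $\eta$ are independent, then $M_\alpha(\xi\eta)=M_\alpha(\xi)+M_\alpha(\eta)$.
\end{enumerate}
All densities that occur below are bounded. Since $\int f_W^\alpha=\E f_W(W)^{\alpha-1}$ for a variable $W$ with density $f_W$, the usual definitions take the following form.

\begin{defn}[Continuous entropies]\label{def:cont}
The R\'enyi entropy of $W$ is $h_\alpha(W)=M_\alpha(f_W(W))$. Its Tsallis entropy is $T_\alpha(W)=(e^{(1-\alpha)h_\alpha(W)}-1)/(1-\alpha)$ for $\alpha\ne1$, and $T_1(W)=h_1(W)$.
\end{defn}

\begin{rmk}\label{rmk:reduce}
Tsallis entropy is a strictly increasing function of R\'enyi entropy, so only the latter needs to be considered. Also, entropies and variance are invariant under reflection, so $Y\eqd-X$ gives equality throughout Theorem \ref{thm:main}. In the equality cases we therefore prove only the converse.
\end{rmk}

\begin{prop}[Density bound]\label{prop:key}
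Every independent symmetrizer $Y$ of $X\sim\Exp(\lambda)$ has a density, and almost everywhere
\begin{equation}\label{eq:key}
\lambda F_Y-f_Y=\lambda F_{-Y}+f_{-Y}\ge0 .
\end{equation}
\end{prop}

\begin{proof}
We have $f_X(x)=\lambda\,\P(0\le x<X)$ for all $x\in\R$. Hence $Z=X+Y$ has the density
$$
f_Z(t)=\E f_X(t-Y)=\lambda\,\P(Y\le t<Z)=\lambda\bigl(F_Y(t)-F_Z(t)\bigr).
$$
Evaluating this at $-t$ and using the symmetry of $Z$, we get for almost every $t$
$$
f_Z(t)=f_Z(-t)=\lambda\bigl(F_Z(t)-F_{-Y}(t)\bigr).
$$
The difference of the two identities gives $F_Y+F_{-Y}=2F_Z$ almost everywhere, and so everywhere by right-continuity. Thus the laws of $Y$ and $-Y$ add up to twice the law of $Z$. In particular they have densities, and $f_Y+f_{-Y}=2f_Z$. The sum of the two identities gives $2f_Z=\lambda(F_Y-F_{-Y})$, and \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
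By Proposition \ref{prop:key}, $Y$ has a density, so $U=F_Y(Y)$ is uniform on $(0,1)$. So is $e^{-\lambda X}$. Let $Y'$ be an independent copy of $Y$.

\smallskip
\textbf{Entropy.} By \eqref{eq:key}, $f_Y(Y)\le\lambda U$ almost surely, whereas $f_X(X)=\lambda e^{-\lambda X}\eqd\lambda U$. By (a),
$$
h_\alpha(Y)=M_\alpha(f_Y(Y))\ge M_\alpha(\lambda U)=h_\alpha(X).
$$

\textbf{Variance.} On the interval $I=\{F_Y>0\}$, which contains $Y$ almost surely, define $L=\lambda^{-1}\log F_Y$. This function is locally absolutely continuous, and its derivative $f_Y/(\lambda F_Y)$ lies in $[0,1]$ almost everywhere. Hence
\begin{equation}\label{eq:lip}
L\text{ is nondecreasing and $1$-Lipschitz},\qquad L(Y)=\lambda^{-1}\log U\eqd-X .
\end{equation}
Therefore
$$
2\,\Var(Y)=\E(Y-Y')^2\ge\E\bigl(L(Y)-L(Y')\bigr)^2=2\,\Var(X).
$$

\textbf{Equality cases.} Suppose that $h_\alpha(Y)=h_\alpha(X)$. This value is finite, so (a) gives $f_Y(Y)=\lambda F_Y(Y)$ almost surely. By \eqref{eq:key}, $F_{-Y}(Y)=0$ almost surely, and hence
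$$
\P(Y\ge0)^2\le\P(Y+Y'\ge0)=\E F_{-Y}(Y)=0 .
$$
So $F_Y(0)=1$, and on $(-\infty,0)$ identity \eqref{eq:key} reads $f_Y=\lambda F_Y$. Thus $F_Y(t)=e^{\lambda t}$ for $t\le0$, that is, $Y\eqd-X$.

Suppose that $\Var(Y)=\Var(X)$. By \eqref{eq:lip}, this forces $Y-Y'=L(Y)-L(Y')$ almost surely. Then $Y-L(Y)$ equals an independent copy of itself, so it is constant. The constant is $\E Y+\E X$, which is zero by symmetry. Hence $Y=L(Y)\eqd-X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}(1)]
By inner regularity, we may assume that $A$ is a compact subset of $I$. By \eqref{eq:lip}, the compact set $L(A)$ has measure at most $|A|$. Since $f_X$ decreases on $[0,\infty)$,
\[
\P(Y\in A)\le\P\bigl(-X\in L(A)\bigr)\le\P(X\le|A|)=1-e^{-\lambda|A|}.\qedhere
\]
\end{proof}

\section{Geometric symmetrization}

\begin{defn}[Discrete entropies]
Let $W$ be discrete, meaning that it takes values in a countable subset of $\R$, and let $f_W$ be its mass function. The R\'enyi entropy of $W$ is $H_\alpha(W)=M_\alpha(f_W(W))$. Its Tsallis entropy is obtained from $H_\alpha(W)$ as in Definition \ref{def:cont}, so Remark \ref{rmk:reduce} still applies.
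\end{defn}

Let $Y$ be an independent symmetrizer of $X\sim\Geom(p)$, and set $\lambda=-\log q$. Take i.i.d.\ variables $V,V'$, independent of $(X,Y)$, with density $v(t)=\lambda q^t/p$ on $[0,1)$ and $v=0$ elsewhere. Define
$$
\tX=X+V,\qquad \tY=Y-V'.
$$

\begin{prop}[Reduction to the exponential case]\label{prop:lift}
We have $\tX\sim\Exp(\lambda)$, and $\tY$ is an independent symmetrizer of $\tX$. If $\tY\eqd-\tX$, then $Y\eqd-X$.
\end{prop}

\begin{proof}
For an integer $k\ge0$ and $t\in[0,1)$, we have
\begin{equation}\label{eq:product}
f_{\tX}(k+t)=f_X(k)\,v(t)=\lambda q^{k+t}=\lambda e^{-\lambda(k+t)}.
\end{equation}
The variables $\tX$ and $\tY$ are independent, and $\tX+\tY=(X+Y)+(V-V')$ is symmetric, being a sum of two independent symmetric variables. Finally, the characteristic function of $V$ has no zeros, since it is a factor of $\E e^{is\tX}=\lambda/(\lambda-is)$. So we may cancel it in $-Y+V'\eqd X+V$ to get $-Y\eqd X$.
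\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Part (1), applied to $\tX$ and $\tY$, gives
$$
\Var(Y)+\Var(V)=\Var(\tY)\ge\Var(\tX)=\Var(X)+\Var(V).
$$
If $Y$ is discrete, then $f_{\tY}(t)=\sum_y f_Y(y)\,v(y-t)$. Keeping only the term $y=Y$ shows that $f_{\tY}(\tY)\ge f_Y(Y)\,v(V')$, while $f_{\tX}(\tX)=f_X(X)\,v(V)$ by \eqref{eq:product}. So (a), (b) and part (1) give
$$
H_\alpha(Y)+h_\alpha(V)\ge h_\alpha(\tY)\ge h_\alpha(\tX)=H_\alpha(X)+h_\alpha(V).
$$
Subtracting the finite numbers $\Var(V)$ and $h_\alpha(V)$ proves the inequalities.

\smallskip
\textbf{Equality cases.} Equality in either comparison of $Y$ with $X$ forces equality in the corresponding comparison of $\tY$ with $\tX$. Then $\tY\eqd-\tX$ by part (1), and $Y\eqd-X$ by Proposition \ref{prop:lift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}(2)]
If $Y\in A$, then $\tY$ lies in $A+(-1,0]$, a set of measure at most $m$. By part (1), this has probability at most $1-e^{-\lambda m}=1-q^m$.
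\end{proof}

\begin{rmk}
Theorem \ref{thm:main}(2) and its equality cases also hold for the truncated geometric law, whose masses are proportional to $q^k$ on $\{0,\dots,n-1\}$. Take $v(t)$ proportional to $q^t$ on $S=\bigcup_{j\ge0}[nj,nj+1)$. The translates $S,S+1,\dots,S+n-1$ partition $[0,\infty)$, so \eqref{eq:product} holds for $0\le k<n$ and $t\in S$, and the rest of the proof is unchanged. For $n=2$ this covers every Bernoulli parameter in $(0,1/2)$, and replacing $(X,Y)$ by $(1-X,-1-Y)$ covers $(1/2,1)$. Thus the variance and entropy inequalities for asymmetric Bernoulli variables in \cite{KMSVV99,MP26} also follow from the exponential case.
\end{rmk}

\end{document}
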